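# Detuned Sign Compensation for MIMO Systems with Unknown Control Direction: An Exact Stability Test for the Geometric Vector Scheduler

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector sign scheduler lets each of the $m$ input channels of a MIMO system search for its own control direction, reversing its sign after adaptation intervals that grow geometrically. Its known recovery guarantee is conditional on reaching the correct sign pattern. We ask which growth ratios $r_1,\dots,r_m$ make it stabilize every plant allowed by the nominal Lyapunov assumptions, for every constant sign matrix. For a mismatch constant $c_M>1$ and thresholds fixed in advance, we give a necessary and sufficient condition. It involves the arithmetic of the ratios and the load
$$\eta=\sum_{i=1}^m\frac{(2c_M-1)r_i-1}{r_i^2-1}.$$
If $\eta\ge1$, some admissible linear time-varying plant has an unbounded solution. If $\eta<1$, stabilization is guaranteed unless the numbers $1/\ln r_i$ satisfy one of finitely many explicit integer relations. Such resonances can cause failure: for $c_M=2$ and equal initial lengths, the pairs $(4,15)$ and $(4,17)$ succeed, whereas $(4,16)$ and every pair $(r,r)$ fail. For fixed $m\ge2$ and an explicit family of ratios, the logarithm of the worst-case overshoot has order $(1-\eta)^{1-m}$ as $\eta\uparrow1$. No family with bounded ratios has a smaller order.

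**Keywords:** unknown control direction; switching controllers; adaptive control; MIMO systems; geometry of numbers.

## 1. Introduction

When several actuators have unknown polarity, it is attractive to let each one find its sign separately. The difficulty is that the searches act on a common plant. Energy injected by a channel with the wrong sign can move to a channel with the right sign and make it abandon that sign. Searches that succeed individually may therefore keep one another running forever.

For a single input, the problem was solved by Nussbaum [2]. Classical multivariable designs use one adaptive variable to cycle through a finite set of matrices [3,4]. With one adaptive variable per channel, several Nussbaum integrals appear in the same Lyapunov inequality and may cancel. This interaction was handled for identical directions in [5], and for nonidentical directions through specially constructed families of Nussbaum functions in [6,7,8]; see the survey [9]. The closest of these designs to our setting is [10], which uses saturated functions with lengthening lobes and different frequencies. The idea of giving different channels different frequencies belongs to this literature, which provides sufficient conditions for particular constructions.

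Gutiérrez-Oribio and Stefanou [1] recently proposed a wrapper that changes only the signs of a nominal control. A constant $c_M$ compares the possible effect of wrong signs with the nominal dissipation. Their scalar scheduler enumerates all $2^m$ sign patterns, and it stabilizes the plant under constant signs when its growth ratio satisfies $r>1+2c_M$. Their vector scheduler runs $m$ separate searches with a common ratio. Outside the range $2c_M<1$, where every sign choice is stabilizing, its guarantee assumes that a sufficiently long correct interval is reached in all channels at once. They suggest coordination between the channels as future work.

This paper keeps the searches uncoordinated, lets their ratios differ, and asks exactly which ratios work. For $c_M>1$, fixed thresholds and constant unknown signs, we obtain:

1. a necessary and sufficient test for stabilization of the whole plant class of [1] (Theorem 1);
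2. the sharp threshold $\eta<1$ away from explicit resonances, and the exact infimum of the largest ratio, which lies within one of $m(2c_M-1)$ (Theorem 2 and Corollary 1);
3. a closed-form answer for two channels, including all resonances (Corollary 2);
4. the exponent $m-1$ with which the logarithm of the overshoot diverges at the threshold, for the best families of bounded ratios when $m\ge2$ (Theorem 3).

To our knowledge, neither the threshold nor the dependence on arithmetic has been identified before. The necessity statements are proved with actual linear plants, so they cannot be removed by a better Lyapunov estimate.

Two of our tools come from elsewhere. Confining a sum of one-variable functions by a box, and escaping by greedy coordinate moves when no such box exists, is the idea of the Dalang–Walsh algorithm [11,12]. Related arguments appear in scheduling and coordinate percolation [13,14]. Our quantitative upper bound uses Banaszczyk's transference theorem [15] and is a form of the filling-time estimates for linear flows on a torus [16].

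## 2. Problem statement

We use the plant class of [1]:
$$
\dot\sigma=(I+\Delta(\sigma,t))B_0S(t)u+\phi(\sigma,t),\qquad \dot\nu=f_2(\sigma,\nu). \tag{1}
$$
Here $\sigma\in\mathbb R^n$, $u\in\mathbb R^m$, and $\nu$ is the state of the nominal controller, which may be absent. The known matrix $B_0$ has full row rank, columns $b_i$ and right inverse $B_0^+$, and $\|\Delta\|\le\bar\delta$. The unknown matrix $S=\operatorname{diag}(s)$, with $s\in\{-1,1\}^m$, changes finitely often on bounded time intervals.

Let $q=B_0^+f_1(\sigma,\nu)$ be the nominal control.

**Assumption 1.** *There are a positive definite, radially unbounded $C^1$ function $V(\sigma,\nu)$ and a continuous positive definite function $W(\sigma,\nu)$ with*
$$\nabla_\sigma V^\top\big((I+\Delta)f_1+\phi\big)+\nabla_\nu V^\top f_2\le-W .$$

With $p=\nabla_\sigma V$, put
$$\psi_i=|q_i|\big(|p^\top b_i|+\bar\delta\|p\|\|b_i\|\big),\qquad \Psi=\sum_i\psi_i .$$
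The *geometric vector scheduler* has parameters $\gamma_i>0$, $\lambda_i>0$ and $r_i>1$. It is given by
$$
u_i=N_iq_i,\qquad \dot\theta_i=\gamma_i\psi_i,\qquad N_i=(-1)^k\ \text{ for }\theta_i\in[\Theta_{i,k},\Theta_{i,k+1}), \tag{2}
$$
$$
\Theta_{i,0}=0,\qquad \Theta_{i,k+1}-\Theta_{i,k}=\gamma_i\lambda_ir_i^k .
$$
Equal $\lambda_i$ and equal $r_i$ give the scheduler of [1, Theorem 1]. We do not use the online threshold update of [1, Corollary 1].

A wrong sign in channel $i$ changes $\dot V$ by $-2q_ip^\top(I+\Delta)b_i$, which is at most $2\psi_i$. Hence, as in [1],
$$
\dot V\le-W+2\sum_{i:\,s_iN_i=-1}\psi_i . \tag{3}
$$

**Assumption 2.** *The closed loop has maximal solutions, in the Carathéodory or Filippov sense, along which the adaptation law in (2) and the estimate (3) hold almost everywhere. A solution that stays in a compact set can be continued. A bounded solution with $\int_0^\infty W\,dt<\infty$ satisfies $(\sigma,\nu)\to0$.*

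**Assumption 3.** *$\Psi\le c_MW$.*

A plant with $m$ inputs, together with its nominal design, is *admissible* if it satisfies these assumptions. Throughout the paper we fix
$$c_M>1,\qquad \kappa:=2c_M-1>1 .$$
This is the range in which $V$ may grow without control, since $u=0$ gives $\dot V\le(c_M-1)W$. The constant $c_M$ can always be enlarged, so our sufficient conditions also apply to plants with a smaller one.

We call the scheduler **unconditional** if, for every admissible plant and every constant $S$, each maximal solution with $\theta(0)=0$ is global, has bounded $\theta$, and satisfies $(\sigma,\nu)\to0$. The objective is to determine all unconditional parameter choices.

To measure transients, let $\mathcal P(v)$ be the supremum of $V(t)$ over all admissible plants, constant signs, and solutions with $\theta(0)=0$ and $V(0)\le v$. The *worst-case overshoot* is
$$\Gamma:=\limsup_{v\to\infty}\mathcal P(v)/v .$$

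## 3. Analysis and design of the vector scheduler

Normalize the adaptive variables, interval lengths and thresholds by
$$
x_i=\frac{\theta_i}{\gamma_ic_M},\qquad \ell_{i,k}=\frac{\lambda_ir_i^k}{c_M},\qquad X_{i,k}=\frac{\Theta_{i,k}}{\gamma_ic_M}.
$$
The formula for $\ell_{i,k}$ will also be used for negative $k$.

Fix $s$. Interval $k$ of channel $i$ is *correct* if $(-1)^k=s_i$. Let $g_i(x)=-1$ on correct intervals and $g_i(x)=\kappa$ on the others. Then $G_i(x)=\int_0^xg_i$ is piecewise linear and $\kappa$-Lipschitz.

Since $\dot x_i=\psi_i/c_M$, Assumption 3 and (3) give $\dot V\le\sum_ig_i(x_i)\dot x_i$. Therefore, while the signs remain constant after a time $T_a$,
$$
0\le V(t)\le V(T_a)+\sum_i\big[G_i(x_i(t))-G_i(x_i(T_a))\big]. \tag{4}
$$

All our counterexamples belong to the linear family
$$
\dot\sigma=\big((c_M-1)I+\Omega(t)\big)\sigma+Su,\qquad q=-c_M\sigma,\qquad \sigma\in\mathbb R^m, \tag{5}
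$$
where $\Omega$ is skew-symmetric and piecewise continuous. Take $B_0=I$, $\bar\delta=0$, $V=\frac12\|\sigma\|^2$ and $W=\|\sigma\|^2$. Then $\psi_i=c_M\sigma_i^2$, so Assumptions 1 and 3 hold. The closed loop is
$$
\dot\sigma=\big(\operatorname{diag}(g_i(x_i))+\Omega(t)\big)\sigma,\qquad \dot x_i=\sigma_i^2 . \tag{6}
$$
Its solutions are concatenations of linear arcs and satisfy $|\dot V|\le2\kappa V$. Thus they are global, and $\int W<\infty$ implies $V\to0$. Every plant (5) is therefore admissible, and it attains the upper bound in (4).

We first show that identical channels fail on a time-invariant plant, however large their common ratio is.

**Proposition 1.** *Let $m\ge2$, $r_1=r_2$ and $\lambda_1=\lambda_2$. In (5), take $s_1=1$, $s_2=-1$ and*
$$\Omega_{21}=-\Omega_{12}=\omega>\frac{c_M\kappa}{c_M-1},$$
*with all other entries zero. Every solution with $\theta(0)=0$ and $(\sigma_1(0),\sigma_2(0))\ne0$ diverges exponentially.*

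**Proof.** The first two channels decouple from the others, so assume $m=2$. Put $y=x_1+x_2$, so that $\dot y=2V$. Both channels use the same sign function $N(x)$, and $g_i=c_M-1-c_Ms_iN$. Equality in (4) gives
$$V\ge V(0)+(c_M-1)y-c_M|x_1-x_2| .$$
By (6),
$$\tfrac{d}{dt}(\sigma_1\sigma_2)=(g_1+g_2)\sigma_1\sigma_2+\omega(\dot x_1-\dot x_2).$$
Since $|\sigma_1\sigma_2|\le V$, integration yields $\omega|x_1-x_2|\le V+V(0)+\kappa y$. Consequently,
$$
\Big(1+\frac{c_M}{\omega}\Big)V\ge\Big(1-\frac{c_M}{\omega}\Big)V(0)+\Big(c_M-1-\frac{c_M\kappa}{\omega}\Big)y .
$$
Both coefficients on the right are positive. As $\dot y=2V$, both $y$ and $V$ grow at least exponentially. ∎

This is consistent with the conditional statement in [1]. It shows that the reachability hypothesis there cannot simply be dropped.

### 3.1 An exact stability test

Define the channel loads and the total load by
$$
h(r):=\frac{\kappa r-1}{r^2-1}=\frac{c_M-1}{r-1}+\frac{c_M}{r+1},\qquad \eta_i:=h(r_i),\qquad \eta:=\sum_i\eta_i .
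$$
On $(1,\infty)$, the function $h$ has negative derivative and decreases from $\infty$ to $0$.

Across a correct interval $k$ and the following wrong interval, $G_i$ increases by
$$(\kappa r_i-1)\ell_{i,k}=\eta_i(\ell_{i,k+2}-\ell_{i,k})>0 .$$
The local maxima of $G_i$ are the left endpoints of correct intervals. Hence there is a constant $C_i(s_i)$ such that every correct $k\ge0$ satisfies
$$
\max_{[0,X_{i,k+1}]}G_i=G_i(X_{i,k})=\eta_i\ell_{i,k}+C_i(s_i),\qquad G_i(X_{i,k+1})=G_i(X_{i,k})-\ell_{i,k}. \tag{7}
$$
Up to that constant, $\eta_i$ is the net energy a channel can inject before a correct interval, divided by the energy needed to cross that interval.

Put $C_s=\sum_iC_i(s_i)$ and $C=\max_s|C_s|$. Define the parity class
$$\mathcal K_s=\{\mathbf k\in\mathbb Z^m:(-1)^{k_i}=s_i\text{ for all }i\},$$
and the quantities
$$
D(\mathbf k)=\min_i\ell_{i,k_i},\qquad E(\mathbf k)=\sum_i\eta_i\ell_{i,k_i},\qquad M(\mathbf k)=D(\mathbf k)-E(\mathbf k).
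$$

A large margin $M$ confines all the adaptive variables, whether or not they enter their correct intervals simultaneously.

**Lemma 1.** *Consider an admissible plant and a solution on $[T_a,T_b)$ with constant signs $s$. Let $\mathbf k\in\mathcal K_s$ have nonnegative entries, with $x_i(T_a)<X_{i,k_i+1}$ for all $i$. Suppose that*
$$M(\mathbf k)>v_a+C_s,\qquad v_a:=V(T_a)-\sum_iG_i(x_i(T_a)).$$
*Then $x_i(t)<X_{i,k_i+1}$ for all $i$, and $V(t)<D(\mathbf k)$, throughout $[T_a,T_b)$.*

**Proof.** Suppose that one of these thresholds is reached, and consider the first such time. Equations (4) and (7) give
$$V\le v_a+C_s+E(\mathbf k)-D(\mathbf k)<0,$$
which is impossible. Thus none is reached, and the same equations give $V\le v_a+C_s+E(\mathbf k)<D(\mathbf k)$. ∎

For the converse, we let the plant put all its energy into the channel whose next correct interval is shortest. Let $\mathbf k^0$ be the element of $\mathcal K_s\cap\{0,1\}^m$. Obtain $\mathbf k^{j+1}$ from $\mathbf k^j$ by adding $2$ to a coordinate that attains the minimum $D_j:=D(\mathbf k^j)$. The sequence $D_j$ is nondecreasing. It tends to infinity because only finitely many scheduler intervals have length below any given bound.

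**Lemma 2.** *Fix $s$ and $v\ge2$.*

*(i) Let $0\le J\le\infty$, and suppose $M(\mathbf k^j)\le v+C_s-2$ for all $j<J$. Then some plant (5) has a solution with $\theta(0)=0$, $V(0)=v$ and*
$$\sup_tV(t)\ge v+C_s+E(\mathbf k^j)-1\qquad\text{for every finite }j\le J .$$
*If $J=\infty$, this solution is unbounded.*

*(ii) Suppose $v+C_s\ge2$ and $M\le-\beta D$ on $\mathcal K_s$ for some $\beta>0$. Then some plant (5) with bounded $\Omega$ has a solution with $\theta(0)=0$, $V(0)=v$ and $V(t)\to\infty$.*

**Proof.** *Step 1: a staircase path.* Construct a path $\bar x$ from the origin whose legs are parallel to the coordinate axes. The initial legs move each channel with $s_i=-1$ across its interval $0$. Afterwards, for $0\le j<J$, leg $j$ joins $(X_{i,k^j_i})_i$ to $(X_{i,k^{j+1}_i})_i$.

The function $v+\sum_iG_i(\bar x_i)$ increases on the initial legs. On leg $j$ it starts at $v+C_s+E(\mathbf k^j)$, falls by $D_j$, and then rises. Its minimum on that leg is $v+C_s-M(\mathbf k^j)\ge2$.

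*Step 2: rounding the corners.* Define a continuous unit vector $e(\xi)$ as follows. For each leg, let $e$ equal the direction of that leg on a parameter interval of the same length. Between consecutive legs, insert a parameter interval called a *turn*. On it, $e$ moves at constant speed along the shortest great-circle arc to the next direction, while $\bar x$ pauses. Choose positive turn lengths with sum at most $1/\kappa$.

Set
$$x_i(\xi)=\int_0^\xi e_i^2,\qquad \mathcal V(\xi)=v+\sum_iG_i(x_i(\xi)).$$
The distance $\|x-\bar x\|_1$ equals the total turn length traversed. Hence $\mathcal V$ differs from its staircase value by at most $\kappa$ times that length, and so by at most $1$. In particular, $1\le\mathcal V(\xi)\le v+\kappa\xi$.

*Step 3: realization by a plant.* Introduce time by $\dot\xi=2\mathcal V(\xi)$, $\xi(0)=0$. The preceding bounds show that $\xi$ has no finite escape time and reaches every point of the path. Put $\sigma=\sqrt{2\mathcal V}\,e$. Then
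$$\dot x_i=\sigma_i^2,\qquad \sigma^\top\dot\sigma=\sum_ig_i\sigma_i^2 .$$
Thus $z:=\dot\sigma-\operatorname{diag}(g_i)\sigma$ is orthogonal to $\sigma$. The matrix
$$\Omega(t)=\frac{z\sigma^\top-\sigma z^\top}{\|\sigma\|^2}$$
is skew-symmetric and piecewise continuous, and $\Omega\sigma=z$. Therefore $(\sigma,x)$ solves (6), with $V=\mathcal V$. If the path is finite, set $\Omega=0$ after its end. Since $E(\mathbf k^j)\ge\eta D_j\to\infty$, this proves (i).

*Step 4: bounded coefficients.* The numbers $D_j$ contributed by channel $i$ form a geometric progression of ratio $r_i^2$. Hence
$$D_0+\dots+D_j\le BD_j,\qquad B:=\sum_i(1-r_i^{-2})^{-1}.$$
Under the hypotheses of (ii), take $J=\infty$. Keep the turns that precede leg $0$, and give the turn preceding leg $j\ge1$ the length $\beta D_j/(2\kappa B)$.

On this turn and on leg $j$, the staircase value is at least $2+\beta D_j$ and the error is at most $1+\beta D_j/2$. Thus $\mathcal V\ge1+\beta D_j/2$ there. Step 3 applies and gives $V\to\infty$.

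By construction, $\ell_{i,k_i^j}\le\max\{\ell_{i,1},r_i^2D_j\}$. So $\mathcal V=O(D_j)$ on the turn preceding leg $j$, and $\|\dot e\|=2\mathcal V\|de/d\xi\|$ is bounded uniformly in $j$. Finally,
$$z=\|\sigma\|\big(\dot e-(I-ee^\top)\operatorname{diag}(g_i)e\big),$$
so $\|\Omega\|=\|z\|/\|\sigma\|\le\|\dot e\|+\kappa$. ∎

Lemma 1 requires arbitrarily large margins. For geometric thresholds, a single positive margin in each parity class is enough.

**Theorem 1.** *Let $c_M>1$. The scheduler (2) is unconditional if and only if, for every $s\in\{-1,1\}^m$, there is $\mathbf k\in\mathcal K_s$ such that*
$$
\sum_{i=1}^m\eta_i\lambda_ir_i^{k_i}<\min_{1\le i\le m}\lambda_ir_i^{k_i}. \tag{8}
$$

*If this condition holds, then $\Gamma<\infty$. For every admissible plant, every $\theta(0)\in\mathbb R^m_{\ge0}$ and every locally finite sign signal, solutions are global. If the signs are eventually constant, then $\theta$ converges, the scheduler switches finitely often, and $(\sigma,\nu)\to0$.*

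*If the condition fails, some plant (5) with constant signs has an unbounded solution with $\theta(0)=0$.*

**Proof.** Inequality (8) says that $M(\mathbf k)>0$. If $M\le0$ on some $\mathcal K_s$, apply Lemma 2(i) with $v=C+2$ and $J=\infty$. This proves the last assertion.

Suppose now that the condition holds. We claim that there are $A\ge1$ and $\beta>0$ such that, for every $s$ and every $Y>0$, some $\mathbf k\in\mathcal K_s$ satisfies
$$
Y\le D(\mathbf k)\le AY,\qquad M(\mathbf k)\ge\beta D(\mathbf k). \tag{9}
$$

Choose one solution $\mathbf k_s$ of (8) in each class. Then choose $\varepsilon,\beta>0$ such that $e^{2\varepsilon}E(\mathbf k_s)/D(\mathbf k_s)\le1-\beta$ for all $s$. Consider
$$\mathcal T=\{w\in\mathbb R:\operatorname{dist}(w,(2\ln r_i)\mathbb Z)<\varepsilon\text{ for all }i\}.$$
The diagonal image of $\mathbb R$ in the compact torus $\prod_i\mathbb R/(2\ln r_i)\mathbb Z$ has a finite $\varepsilon$-net, represented by real numbers $w_1,\dots,w_K$. For every real $w$, some $w-w_j$ then belongs to $\mathcal T$. So $\mathcal T$ meets every interval of a sufficiently large fixed length $L$.

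For $w\in\mathcal T$, choose integers $a_i$ with $|2a_i\ln r_i-w|<\varepsilon$. Replacing $\mathbf k_s$ by $\mathbf k_s+2\mathbf a$ preserves its class and multiplies each length by a factor between $e^{w-\varepsilon}$ and $e^{w+\varepsilon}$. The ratio $E/D$ grows by at most $e^{2\varepsilon}$. This proves (9) with $A=e^{L+2\varepsilon}$.

As $Y\to\infty$ in (9), the margin and all entries of $\mathbf k$ tend to infinity. Lemma 1 therefore bounds $V$ and $\theta$ on each constant-sign interval, from any starting point. Radial unboundedness and Assumption 2 give global existence.

If the signs are eventually constant, the whole solution is bounded. The nondecreasing variables $\theta_i$ converge and cross finitely many thresholds. Moreover, $\int_0^\infty\Psi\,dt<\infty$, and (3) gives
$$\int_0^\infty W\,dt\le V(0)+2\int_0^\infty\Psi\,dt<\infty .$$
Assumption 2 yields $(\sigma,\nu)\to0$.

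Finally, for $\theta(0)=0$ and large $v$, take $Y=(v+C+1)/\beta$. Lemma 1 gives $\mathcal P(v)\le AY$, and hence
$$
\Gamma\le A/\beta. \tag{10}
$$
This completes the proof. ∎

**Remark 1.** A successful design is certified by $2^m$ strict inequalities. It therefore remains unconditional under sufficiently small changes of $r_i$, $\lambda_i$ and $c_M$. In particular, the irrational parameters used below need not be implemented exactly.

### 3.2 The sharp threshold

Condition (8) is easiest to satisfy when the selected intervals have nearly equal lengths. Only finitely many integer relations can prevent a good enough alignment. For $\eta<1$, put $d=\ln(1/\eta)$ and define
$$
\mathcal N=\Big\{\mathbf a\in\mathbb Z^m\setminus\{0\}:\sum_i\frac{a_i^2}{(\ln r_i)^2}<\frac{4m^2}{d^2}\Big\},\qquad
\mu=\min_{\mathbf a\in\mathcal N}\Big|\sum_i\frac{a_i}{\ln r_i}\Big| .
$$
The set $\mathcal N$ is finite. If it is empty, set $\mu=\infty$.

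We use the following transference theorem [15]. Let $\Lambda\subset\mathbb R^m$ be a full-rank lattice, and let $\Lambda^*=\{\xi:\xi^\top\Lambda\subset\mathbb Z\}$ be its dual. Then the Euclidean covering radius of $\Lambda$, multiplied by the length of a shortest nonzero vector of $\Lambda^*$, is at most $m/2$.

**Theorem 2.** *Let $c_M>1$, and let the initial lengths $\lambda_i>0$ be arbitrary.*

*(i) If $\eta\ge1$, the scheduler is not unconditional. If $\eta>1$, it fails on a plant (5) with bounded coefficients.*

*(ii) If $\eta<1$ and $\mu>0$, the scheduler is unconditional and*
$$
\Gamma\le\frac{e^{2m/\mu}}{\eta^2(1-\eta^{1/4})}. \tag{11}
$$

*In particular, if the numbers $1/\ln r_i$ are linearly independent over $\mathbb Q$, as they are for almost every ratio vector, the scheduler is unconditional exactly when $\eta<1$.*

**Proof.** Every $\mathbf k$ satisfies $M(\mathbf k)\le(1-\eta)D(\mathbf k)$. Part (i) follows from Theorem 1 and Lemma 2(ii).

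For (ii), write $z(\mathbf k)=(\ln\ell_{i,k_i})_i$ and $\mathbf 1=(1,\dots,1)^\top$. Each set $z(\mathcal K_s)$ is a translate of the lattice $\Lambda=\prod_i(2\ln r_i)\mathbb Z$. The vectors of $\Lambda^*$ have the form $\xi=(a_i/(2\ln r_i))_i$ with $\mathbf a\in\mathbb Z^m$.

Let $Q$ be the symmetric matrix with eigenvalue $\sqrt m\,(d/2+m/\mu)$ on $\mathbb R\mathbf 1$ and eigenvalue $d/2$ on $\mathbf 1^\perp$. For nonzero $\mathbf a\notin\mathcal N$,
$$\|Q\xi\|\ge\frac d2\|\xi\|\ge\frac m2 .$$
For $\mathbf a\in\mathcal N$,
$$\|Q\xi\|\ge\frac m\mu\,|\mathbf 1^\top\xi|\ge\frac m2 .$$
Since $Q\Lambda^*$ is the dual of $Q^{-1}\Lambda$, the latter lattice has covering radius at most $1$.

Thus, for every $s$ and every real $w$, there is $\mathbf k\in\mathcal K_s$ with $z(\mathbf k)=w\mathbf 1+Qy$ and $\|y\|\le1$. Its coordinates satisfy
$$|z_i-w|\le d+\frac m\mu,\qquad |z_i-z_j|\le\frac d{\sqrt2}\le\frac{3d}4 .$$
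The second bound gives
$$E(\mathbf k)\le\eta e^{3d/4}D(\mathbf k)=\eta^{1/4}D(\mathbf k).$$
Taking $w=\ln Y+d+m/\mu$, we obtain (9) with $\beta=1-\eta^{1/4}$ and $A=e^{2d+2m/\mu}$. Theorem 1 and (10) finish the proof. ∎

**Corollary 1.** *Let $c_M>1$. An unconditional scheduler (2) with all ratios at most $r$ exists if and only if*
$$
r>r_m^*:=\frac{m\kappa+\sqrt{m^2\kappa^2-4(m-1)}}2 .
$$
*Moreover, $m\kappa-1<r_m^*\le m\kappa$. For one input, the scheduler is unconditional exactly when $r_1>2c_M-1$.*

**Proof.** The number $r_m^*$ is the unique solution of $mh(r)=1$ in $(1,\infty)$. If all ratios are at most $r_m^*$, then $\eta\ge1$. If $r>r_m^*$, choose ratios in $(r_m^*,r]$ whose reciprocal logarithms are rationally independent. Independence is automatic when $m=1$. Theorem 2 applies in both cases. The bounds follow from $h(r)>\kappa/(r+1)$ and the formula for $r_m^*$. ∎

### 3.3 Resonant ratios

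For two channels, the effect of every resonance can be computed. If $\ln r_1/\ln r_2$ is rational, write
$$r_1=\rho^{a_1},\qquad r_2=\rho^{a_2},$$
with coprime positive integers $a_1,a_2$. Otherwise, set $\rho=1$.

**Corollary 2.** *Let $c_M>1$ and $m=2$. If $\rho>1$, the scheduler is unconditional exactly when $\eta<1$ and the interval*
$$
\Big(\frac{\eta_2}{1-\eta_1},\ \frac{1-\eta_2}{\eta_1}\Big) \tag{12}
$$
*contains two consecutive terms of the sequence $(\lambda_1/\lambda_2)\rho^j$, $j\in\mathbb Z$. If $\lambda_1=\lambda_2$, then for all ratios the scheduler is unconditional exactly when*
$$
\max(\eta_1,\eta_2)+\rho\min(\eta_1,\eta_2)<1 . \tag{13}
$$

**Proof.** Theorem 2 covers $\rho=1$ and $\eta\ge1$, so assume $\rho>1$ and $\eta<1$. Inequality (8) holds exactly when (12) contains
$$\ell_{1,k_1}/\ell_{2,k_2}=(\lambda_1/\lambda_2)\rho^{a_1k_1-a_2k_2}.$$
By coprimality, the exponent runs through all integers of one parity as $\mathbf k$ runs through a class. Both parities occur, because $a_1$ and $a_2$ are not both even. Thus (12) must contain a term of each parity, or equivalently two consecutive terms.

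If $\lambda_1=\lambda_2$, the interval contains the term $1$. The condition is then that it also contain $\rho$ or $1/\rho$, which is (13). ∎

Two channels can thus share a sufficiently large ratio $r$ if their initial lengths are staggered. For $\lambda_1/\lambda_2=\sqrt r$, the condition reads $h(r)(1+\sqrt r)<1$. Staggering cannot repair three channels.

**Corollary 3.** *Let $c_M>1$. If three channels have the same ratio, the scheduler fails on a plant (5) with bounded coefficients, whatever its other parameters are.*

**Proof.** Let $r$ be the common ratio. For these channels, the fractional parts of $y_i=\log_r\ell_{i,k_i}$ do not depend on $\mathbf k$. Label the channels $1,2,3$ so that these fractional parts are nondecreasing. Choose $s$ such that, on $\mathcal K_s$, the integers $\lfloor y_1\rfloor$ and $\lfloor y_3\rfloor$ are even and $\lfloor y_2\rfloor$ is odd.

If $|y_1-y_3|<1$, then $\lfloor y_1\rfloor=\lfloor y_3\rfloor$, and so $y_2\ge y_1+1$ or $y_2\le y_3-1$. In every case, two of the three lengths differ by a factor of at least $r$. Therefore
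$$E(\mathbf k)\ge h(r)(1+r)D(\mathbf k)>\kappa D(\mathbf k)\qquad\text{on }\mathcal K_s .$$
Apply Lemma 2(ii) with $\beta=\kappa-1$. ∎

### 3.4 Overshoot near the threshold

As $\eta\uparrow1$, the required alignments become more precise and less frequent. The next result measures the resulting overshoot. Its lower bound also covers resonant ratios with specially tuned initial lengths.

**Theorem 3.** *Let $c_M>1$ and $m\ge2$. Every unconditional scheduler (2) satisfies*
$$
1+m\ln\Gamma\ \ge\ \frac{\prod_{i=1}^m(\eta_i\ln r_i)}{(1-\eta)^{m-1}}. \tag{14}
$$
*For the family*
$$
r_i=r^{\,2^{(i-1)/m}},\qquad i=1,\dots,m, \tag{15}
$$
*let $r_c>1$ be the unique value of $r$ at which $\eta=1$. For any initial lengths, this scheduler is unconditional exactly when $r>r_c$, and*
$$\ln\Gamma\asymp(1-\eta)^{1-m}\asymp(r-r_c)^{1-m}\qquad\text{as }r\downarrow r_c .$$
*The implied constants depend only on $m$ and $c_M$.*

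**Proof.** An unconditional scheduler has $\eta<1$ and $1\le\Gamma<\infty$. Fix $\Gamma'>\Gamma$, and take $v>C+2$ so large that $\mathcal P(v)\le\Gamma'(v-C-2)$.

For each $s$, let $\mathbf k_s$ be the first member of the sequence in Lemma 2 with $M(\mathbf k_s)>v+C_s-2$. It exists, since otherwise that lemma would produce an unbounded solution. Put $U_s=v+C_s-2+E(\mathbf k_s)$. The choice of $\mathbf k_s$ and Lemma 2(i) give
$$E(\mathbf k_s)\le U_s<D(\mathbf k_s),\qquad v-C-2\le U_s\le\mathcal P(v).$$
All the numbers $\ln U_s$ therefore lie in one interval $I$ of length $\ln\Gamma'$.

The vector $y=z(\mathbf k_s)-(\ln U_s)\mathbf 1$ has nonnegative entries and satisfies $\sum_i\eta_ie^{y_i}\le1$. Since $e^{y_i}\ge1+y_i$, it belongs to the simplex
$$\Sigma=\Big\{y\in\mathbb R^m_{\ge0}:\sum_i\eta_iy_i\le1-\eta\Big\}.$$
Thus all the points $z(\mathbf k_s)$ lie in the convex set $\Sigma+I\mathbf 1$.

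The volume of this set is the volume of $\Sigma$ plus $\ln\Gamma'$ times the total area of the $m$ coordinate facets of $\Sigma$. The edges of $\Sigma$ along the axes have lengths $(1-\eta)/\eta_i$, so
$$
\operatorname{vol}(\Sigma+I\mathbf 1)=\frac{(1-\eta)^{m-1}}{m!\prod_i\eta_i}\big(1-\eta+m\eta\ln\Gamma'\big). \tag{16}
$$

Now take the $m$ sign vectors with exactly one negative entry. Their differences $\mathbf k_s-\mathbf k_{\mathbf 1}$ form an integer matrix congruent to the identity modulo $2$. Its determinant is odd, hence at least $1$ in absolute value. The corresponding points $z(\mathbf k_s)$, together with $z(\mathbf k_{\mathbf 1})$, span a simplex of volume at least $\prod_i\ln r_i/m!$. Comparing with (16) and letting $\Gamma'\downarrow\Gamma$ proves (14).

For the family (15), put $\vartheta=2^{1/m}$. Given a nonzero $\mathbf a\in\mathbb Z^m$, we have
$$\sum_i\frac{a_i}{\ln r_i}=\frac{\zeta}{\vartheta^{m-1}\ln r},\qquad \zeta:=\sum_ia_i\vartheta^{m-i}.$$
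The polynomial $X^m-2$ is irreducible, so $\zeta$ is a nonzero algebraic integer. Its images under the $m$ embeddings of $\mathbb Q(\vartheta)$ have modulus at most $2\|\mathbf a\|_1$, and their product is a nonzero integer. Hence $|\zeta|\ge(2\|\mathbf a\|_1)^{1-m}$. In particular, the reciprocal logarithms are rationally independent, and Theorem 2 gives the threshold $r_c$.

For $r>r_c$ and $\mathbf a\in\mathcal N$, we have $\|\mathbf a\|_1\le4m^2(\ln r)/d$. Therefore
$$\frac1\mu\le2\ln r\,\Big(\frac{8m^2\ln r}{d}\Big)^{m-1}.$$
Since $\eta$ has a negative derivative at $r_c$, we have $d\asymp1-\eta\asymp r-r_c$. Bound (11) now gives $\ln\Gamma=O(d^{1-m})$, and (14) gives the matching lower bound. ∎

An unconditional scheduler has $\eta_i<1$, and hence $r_i>\kappa$. If its ratios are at most $\bar r$, the numerator in (14) is at least $(h(\bar r)\ln\kappa)^m$. So no family with bounded ratios improves on the exponent attained by (15).

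### 3.5 Comparison with the scalar scheduler

An unconditional vector scheduler has the same convergence guarantee as the scalar scheduler of [1]. It uses $m$ integrators and no table of sign patterns, and no channel reads another channel's adaptive variable. If its final pattern is correct, the closed loop is exactly nominal from the last switch onward. As with the scalar scheduler, the state may also converge while some signs remain wrong.

Independence has a cost in the growth ratio. The scalar scheduler works with any $r>1+2c_M$, whatever $m$ is. The largest ratio of a vector scheduler must exceed $r_m^*$, which grows linearly with $m$, because the energy injected by all channels can be spent in one of them. For a single input, the two schedulers agree, and Corollary 1 replaces the sufficient bound $2c_M+1$ by the exact threshold $2c_M-1$.

## 4. Numerical examples

The following values are evaluations of the exact tests and involve no simulation. We take $c_M=2$ and equal initial lengths, so that $h(r)=(3r-1)/(r^2-1)$.

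### 4.1 Two inputs

Here $r_2^*=3+2\sqrt2\approx5.83$. Corollary 2 gives the following results.

| $(r_1,r_2)$ | $\eta$ | $\rho$ | Left side of (13) | Unconditional |
|---|---|---|---|---|
| $(5,6)$ | 1.069 | 1 | 1.069 | No |
| $(6,7)$ | 0.902 | 1 | 0.902 | Yes |
| $(4,15)$ | 0.930 | 1 | 0.930 | Yes |
| $(4,16)$ | 0.918 | 4 | 1.471 | No |
| $(4,17)$ | 0.907 | 1 | 0.907 | Yes |
| $(100,100)$ | 0.060 | 100 | 3.020 | No |

The first failure is caused by excessive load and the other two by resonance. Increasing a ratio can therefore destroy the guarantee, even though it lowers the load.

### 4.2 Three inputs

Take $(r_1,r_2,r_3)=(16,32,64)$. The relation $4/\ln16-5/\ln32=0$ gives $\mu=0$, so Theorem 2(ii) does not apply. However, the indices
$$(0,0,0),\qquad(1,1,1),\qquad(6,5,4),\qquad(7,6,5)$$
give $E/D\approx0.324$, $0.557$, $0.417$ and $0.742$, respectively. They cover the four parities of $(k_2,k_3)$. Adding $(15,12,10)$ multiplies all three lengths by $2^{60}$ and changes only the parity of $k_1$.

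All eight classes therefore satisfy (8), and the scheduler is unconditional. Thus some resonances are harmless, and Theorem 1 identifies which ones.

## 5. Conclusions

For $c_M>1$ and fixed geometric thresholds, we determined exactly when independent sign searches stabilize every admissible plant with constant unknown signs. Each channel contributes a load that depends on its growth ratio, and the loads must sum to less than one. Away from explicit resonances, this is also sufficient. Successful designs tolerate small parameter errors and finitely many sign reversals. With two or more inputs and bounded ratios, their logarithmic overshoot grows at least as $(1-\eta)^{1-m}$ near the threshold, and an explicit family attains this order.

The necessity of $\eta<1$ uses time-varying plants. Proposition 1 shows that resonance already causes failure for time-invariant linear plants, but the exact stability region for that smaller class remains open. We also make no boundedness claim under infinitely many sign reversals, and we have not analyzed thresholds that are updated online.
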